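# How Deep Must a Submodular Network Be? Depth Hierarchies for Deep Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep submodular functions (DSFs) are neural networks whose outputs are submodular by construction. Unlike in ordinary networks, width cannot always substitute for depth. Bilmes and Bai (2017) proved this for exact representation, on a ground set that grows exponentially with the depth. They asked whether the depth hierarchy continues on a fixed ground set, and whether removing a layer can cost exponentially many units.

We answer both questions. On $n$ elements the hierarchy collapses before depth $2^n$, and it is strict up to depth $2^{n-O(\log n)}$. At every depth $k\ge2$, there are small networks that can be rewritten with one layer fewer, but only with exponentially many units.

We also show that depth remains necessary at constant accuracy. For every $\delta>0$ there is an $\epsilon>0$ such that an explicit network with $O(n)$ units cannot be $\epsilon$-approximated at depth $o(n^{1-\delta})$, whatever the width. The exponent is optimal, since every monotone DSF has a $(1+\epsilon)$-approximation of depth $O(\epsilon^{-1}n\log(n/\epsilon))$.

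## 1. Introduction

> *A tower of nine storeys rises from a heap of earth.* – Lao Tzu

### 1.1 What Is a Deep Submodular Function?

Let $V$ be a ground set of $n$ items, such as sentences or images. A set function $F$ is submodular if the gain $F(S+e)-F(S)$ does not increase as $S\subseteq V-e$ grows. A learned objective should keep this property, because the guarantees of greedy selection rely on it. Dolhansky and Bilmes (2016) enforce it through the architecture.

**Definition 1.1 (Deep submodular function).** A network of depth $k$ has finitely many units, each with a level in $\{1,\dots,k\}$. Unit $v$ computes $\phi_v(P_v(S))$, where:

- $P_v$ is a non-negative modular function plus a non-negative combination of units of lower level;
- $\phi_v:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing, with $\phi_v(0)=0$.

The output is a non-negative combination of units plus a modular function with arbitrary signs. We write $\mathrm{DSF}_k$ for the class of outputs. The class $\mathrm{DSF}_0$ consists of the modular functions.

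### 1.2 Why Does Depth Matter?

An ordinary network with one sufficiently wide hidden layer represents every function on the Boolean cube. For DSFs this fails, so the choice of depth limits what a model can express even with unlimited data and width. Two quantities measure the limitation:

- $D(n)$ is the least $k$ such that every DSF on $n$ elements lies in $\mathrm{DSF}_k$.
- $D_\epsilon(n)$ is the least $k$ such that every monotone DSF $F$ on $n$ elements has some $G\in\mathrm{DSF}_k$ with $F\le G\le(1+\epsilon)F$.

The hierarchy theorem of Bilmes and Bai (2017, Theorem 6.23) gives $D(n)=\Omega(\log n)$. Directly after it, they pose two questions. Does $\mathrm{DSF}_k$ keep growing with $k$ when $n$ is fixed? Can it take exponentially many units to express a $k$-layer function with $k-1$ layers?

### 1.3 Contributions and Structure

| Question | Lower bound | Upper bound |
|---|---|---|
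| Approximate depth $D_\epsilon(n)$ | $\Omega\big(n^{1-O(\sqrt\epsilon\log(1/\epsilon))}\big)$ (Theorem 4.1) | $O(\epsilon^{-1}n\log(n/\epsilon))$ (Theorem 4.2) |
| Exact depth $D(n)$ | $2^{n-O(\log n)}$ (Theorem 5.1) | $2^n-n-1$ (Theorem 5.1) |
| Units for one function on $2r+O(\log k)$ elements | $2^r-1$ at depth $k-1$ (Theorem 5.2) | $r+k-1$ at depth $k$ (Theorem 5.2) |

All lower bounds allow arbitrary concave activations, skip connections, shared units and the signed modular term.

Section 2 gives background, and Section 3 derives a normal form. Sections 4 and 5 treat approximate and exact representation, respectively. Detailed proofs appear at the end of each section.

## 2. Background

### 2.1 Notation

All set functions vanish on $\emptyset$. We write $F(e)=F(\{e\})$ and $F(e\mid S)=F(S+e)-F(S)$. Further, $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$, and $h_2$ is the binary entropy in bits.

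A *polymatroid* is a monotone submodular function. Polymatroids are closed under non-negative combinations and under the activations of Definition 1.1. The *surplus* of $F$ is
$$\Delta_F(S)=\sum_{e\in S}F(e)-F(S).$$
Adding a modular function to $F$ does not change the surplus. If $F$ is submodular, then $\Delta_F$ is non-negative, monotone and supermodular.

### 2.2 Related Work on Submodular Networks

Stobbe and Krause (2010) study the depth-one class and its decomposition into threshold functions. Bilmes and Bai (2017) use laminar matroids to separate depths, and show that DSFs do not contain all submodular functions. Their technique propagates surplus identities backward through a network, and Section 5 builds on it.

Hosseini et al. (2024) add a minimum at the output. The resulting class contains all monotone set functions, so it no longer guarantees submodularity. At the coarse accuracy $O(\sqrt n\log n)$, one unit already approximates every polymatroid (Goemans et al., 2009).

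### 2.3 Related Work on Depth Separation

For ordinary networks, the separations of Eldan and Shamir (2016) and Telgarsky (2016) bound the width of the shallow competitor. Lower bounds independent of width have been studied for exact representation by ReLU networks (Hertrich et al., 2021). Theorem 4.1 allows both unlimited width and constant error.

The last step of its proof is the standard augmented-indexing argument for the one-way communication complexity of comparing two integers (see Miltersen et al., 1998). Our upper bound on $D(n)$ keeps one minimum cut per input, as in the mimicking networks of Hagerup et al. (1998).

## 3. Characterizations and Properties of Deep Submodular Functions

### 3.1 Trees and the Cut Formula

If $P$ takes the values $0=p_0<p_1<\dots<p_q$, then
$$\phi(P)=\sum_{i=1}^q\lambda_i\min\{P,p_i\},\qquad \lambda_i\ge0. \tag{1}$$
Here $\lambda_i$ is the drop in the chord slope of $\phi$ at $p_i$, with the slope after $p_q$ taken to be zero. So for questions of depth, truncations are the only activations needed.

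A *tree* has three kinds of nodes:

- A leaf has a label $e\in V$ and a non-negative weight. It outputs its weight if $e\in S$, and zero otherwise.
- A *gate* $v$ has a capacity $t_v\ge0$. It outputs the minimum of $t_v$ and the sum of its children.
- The root outputs the sum $T(S)$ of its children.

The depth is the largest number of gates on a root-to-leaf path. Let $s_v(S)$ be the total weight of the leaves below $v$ with labels in $S$, and write $s=s_{\rm root}$. An *antichain* is a possibly empty set of gates, none of which lies below another.

The following is the usual minimum-cut formula for laminar capacities.

**Lemma 3.1 (Cut formula).** For every tree and every $S$,
$$s(S)-T(S)=\max_{Z\text{ antichain}}\ \sum_{v\in Z}\big(s_v(S)-t_v\big). \tag{2}$$

### 3.2 A Normal Form

Call a tree *normal* if $s_v(e)\le t_v$ for all gates $v$ and all $e\in V$. In a normal tree $T(e)=s(e)$, so (2) is a formula for $\Delta_T$.

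**Proposition 3.2 (Normal form).** Every $G\in\mathrm{DSF}_k$ can be written as $G=T-\mu$, where $T$ is a normal tree of depth at most $k$ and $\mu$ is modular with
$$\mu(e)=\big(-G(e\mid V-e)\big)_+ .$$
In particular, $\mu=0$ if $G$ is monotone.

### 3.3 Additional Proofs

**Proof of Lemma 3.1.** Let $d_v$ be $s_v(S)$ minus the output of $v$. It is zero at a leaf. At a gate it is the larger of $s_v(S)-t_v$ and the sum of $d$ over the children. The formula follows by induction. ∎

**Proof of Proposition 3.2.** Apply (1), duplicate shared units, and push coefficients down using $\lambda\min\{P,t\}=\min\{\lambda P,\lambda t\}$. This writes $G$ as a tree of depth at most $k$ plus a modular function. We now make two bottom-up passes.

*First pass.* We arrange that every gate has the same output on $V$ and on $V-e$, for all $e$.

Consider a gate $v$ with input sum $P$, whose child gates already have this property. If $P(V)\le t_v$, delete $v$ and attach its children to its parent.

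Otherwise, take in turn each $e$ with $\lambda:=t_v-P(V-e)>0$. The leaves labelled $e$ that are children of $v$ have total weight $P(e\mid V-e)>\lambda$. Move weight $\lambda$ from them to a new $e$-leaf attached to the parent of $v$, and lower $t_v$ by $\lambda$.

If $e\in S$, the output of $v$ falls by $\lambda$, which the new leaf restores. If $e\notin S$, then $P(S)\le P(V-e)$, which is the new capacity, so the output is unchanged. The gate now has the required property for $e$. The gains of the other elements and the positive number $P(V)-t_v$ are unchanged.

After this pass, merge the leaves at the root with the modular term. The coefficient of $e$ must equal $G(e\mid V-e)$. Keep the positive coefficients as leaves, and let the negative ones form $-\mu$.

*Second pass.* Suppose that all gates strictly below $v$ satisfy the normality condition, but $s_v(e)>t_v$. Multiply the weights of all $e$-leaves below $v$ by $t_v/s_v(e)$. Both before and after the change, $v$ outputs $t_v$ on $\{e\}$, and hence on every set containing $e$. Other sets are unaffected. So $T$ is unchanged, and the conditions already established are preserved. ∎

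## 4. Approximating Deep Submodular Functions with Fewer Layers

### 4.1 Inapproximability Results

Fix $0<\epsilon\le10^{-6}$, and set $\eta=\sqrt\epsilon$ and $\theta=2\eta$. For $n\ge3$, let $m$ be the largest power of two with $2m+1\le n$, so that $m\ge n/4$. The ground set contains $c$ and $a_j,b_j$ for $j\in[m]$. Any remaining elements are ignored.

Writing $x_e=\mathbf 1[e\in S]$, define $y_0=\eta x_c$ and
$$z_j=y_{j-1}+\eta x_{a_j},\qquad y_j=\theta z_j+(1-\theta)\min\{1,\ z_j+(1-\eta)x_{b_j}\}. \tag{3}$$
The function $F=y_m$ is a monotone DSF with $m$ units.

**Theorem 4.1 (Inapproximability).** If $G\in\mathrm{DSF}_k$ satisfies $|G(S)-F(S)|\le\epsilon$ for all $S$, then
$$k+1\ \ge\ (n/4)^{\,1-h_2(200\sqrt\epsilon)} .$$

The exponent exceeds $1/4$ at $\epsilon=10^{-6}$ and tends to one as $\epsilon\to0$. Induction in (3) gives $F\le2$, so the same bound holds with $k=D_{\epsilon/2}(n)$.

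**Proof sketch.** The triple $\{c,a_i,b_j\}$ has positive surplus exactly when $i\le j$, while its proper subsets have none. In a normal tree for $G$, draw a random path to a leaf labelled $c$. A party who knows $j$ names the first gate on the path where $b_j$ leaves little spare capacity. A party who knows $i$ checks how much weight of $a_i$ passes through that gate. This compares $i$ with $j$ using one of only $k+1$ messages.

### 4.2 The Prune Algorithm and Its Guarantee

For a set $R$ of gates, let $T^R$ be the tree in which every gate outside $R$ is replaced by a plain sum. Then $T^R\ge T$, and enlarging $R$ can only decrease $T^R$.

> **Algorithm 1: Prune$(T,U,K,\epsilon)$**
>
> **Input:** a normal tree $T$, a nonempty set $U\subseteq V$, an integer $K\ge0$, and $\epsilon\in(0,1/2]$.
>
> 1. Visit the gates bottom-up. Keep $v$ if its current input on $U$ exceeds $(1+\epsilon)t_v$. Otherwise replace it by a sum.
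> 2. Define the *rank* of a kept gate as the number of kept gates on the path from the root to it, including itself.
>
> **Output:** the set $R$ of kept gates of rank at most $K$.

Running Prune once for each scale of singleton values gives the following result.

**Theorem 4.2 (Approximation guarantee).** For every monotone DSF $F$ and every $\epsilon\in(0,1/2]$, there is a monotone DSF $G$ with $F\le G\le(1+3\epsilon)F$ and depth at most
$$2n+\frac{4n}{\epsilon}\ln\frac n\epsilon .$$

### 4.3 Conclusions

At any fixed accuracy, depth $O(n\log n)$ suffices. No exponent below one suffices for all fixed accuracies.

### 4.4 Additional Proofs

#### Proof of Theorem 4.1

**Step I: the surplus of small sets.** Let $S\subseteq\{c,a_i,b_j\}$. In (3), every $z_l$ is at most
$$2\eta+(1-\theta)(1-\eta)=1-\eta+2\eta^2\le1 .$$
So only the truncation at stage $j$ can lose value. It does so exactly when $b_j\in S$ and $z_j=2\eta$, and it then loses $(1-\theta)\eta=\eta-2\epsilon$. Hence $F(c)=F(a_i)=\eta$, proper subsets of the triple have zero surplus, and
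$$\Delta_F(\{c,a_i,b_j\})=(\eta-2\epsilon)\,\mathbf 1[i\le j]. \tag{4}$$

Write $G=T-\mu$ as in Proposition 3.2. Since $F$ is monotone, $0\le\mu(e)\le2\epsilon$. Therefore
$$\eta-\epsilon\le s(c),\,s(a_i)\le\eta+3\epsilon. \tag{5}$$
Moreover, $\Delta_T=\Delta_G$ is within $3\epsilon$ of $\Delta_F$ on pairs, and within $4\epsilon$ on triples.

For fixed $i,j$, abbreviate
$$\alpha_v=s_v(a_i),\qquad \gamma_v=s_v(c),\qquad \sigma_v=t_v-s_v(b_j).$$
Subsets of antichains are antichains. So (2), applied to $\{a_i,b_j\}$ and $\{c,b_j\}$, gives for every antichain $Z$
$$\sum_{v\in Z}(\alpha_v-\sigma_v)_+\le3\epsilon,\qquad \sum_{v\in Z}(\gamma_v-\sigma_v)_+\le3\epsilon. \tag{6}$$

**Step II: a comparison protocol.** Choose a $c$-leaf with probability proportional to its weight, and let $\omega$ be the path from the root to it. This path contains $v$ with probability $\gamma_v/s(c)$. Both parties know $T$ and $\omega$.

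Let $Z_j$ be the antichain of topmost gates satisfying $\sigma_v\le\frac43\gamma_v$. It does not depend on $i$.

- The sender, who knows $j$, sends the position $M\in[k]$ of the gate of $Z_j$ on $\omega$, or $M=0$ if there is none.
- The receiver, who knows $i$, answers "$i\le j$" exactly when $M\ne0$ and the named gate $v$ satisfies $\alpha_v>\frac23\gamma_v$.

We bound the error probability for each pair $(i,j)$.

*Case $i>j$.* At a gate that causes a wrong answer, $\alpha_v+\gamma_v-\sigma_v>\gamma_v/3$. These gates form an antichain, and the triple has surplus at most $4\epsilon$ in $T$. By (2), their $\gamma$-values sum to at most $12\epsilon$. The error probability is thus at most $12\epsilon/s(c)$.

*Case $i\le j$.* By (2) and (4), there is an antichain $Z$ on which the numbers $\xi_v=\alpha_v+\gamma_v-\sigma_v$ are positive and sum to at least $\eta-6\epsilon$. Put $\xi'_v=\min\{\xi_v,\alpha_v,\gamma_v\}$. Then
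$$\xi_v-\xi'_v\le(\gamma_v-\sigma_v)_++(\alpha_v-\sigma_v)_+ .$$
By (5) and (6),
$$\sum_{v\in Z}\xi'_v\ \ge\ \eta-12\epsilon\ \ge\ \max\{s(c),s(a_i)\}-15\epsilon. \tag{7}$$
Since $\sum_{v\in Z}\alpha_v\le s(a_i)$, we get $\sum_{v\in Z}(\alpha_v-\xi'_v)\le15\epsilon$.

Call $v\in Z$ *bad* if $\sigma_v>\frac43\gamma_v$. At a bad gate,
$$\alpha_v-\xi'_v\ \ge\ \sigma_v-\gamma_v\ >\ \gamma_v/3\ \ge\ \xi'_v/3 .$$
So the bad gates contribute at most $45\epsilon$ to the sum in (7).

Every other gate of $Z$ lies at or below a gate of $Z_j$. Those lying at or below a given $w\in Z_j$ contribute at most $\min\{\alpha_w,\gamma_w\}$. Consequently,
$$\sum_{w\in Z_j}\min\{\alpha_w,\gamma_w\}\ \ge\ s(c)-60\epsilon. \tag{8}$$

Let $W$ be the total weight of the $c$-leaves that cause a wrong answer. The path to such a leaf either misses $Z_j$, or meets it at a gate with $\alpha_w\le\frac23\gamma_w$. The left side of (8) is therefore at most $s(c)-W/3$. This gives $W\le180\epsilon$.

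In both cases, the error probability is at most
$$\frac{180\epsilon}{\eta-\epsilon}\le 200\eta=:\delta\le\frac15 .$$

**Step III: counting messages.** Write $m=2^d$. Draw $J$ uniformly from $[m]$, independently of $\omega$, and let $M$ be the message sent for $J$. Let $X_1,\dots,X_d$ be the binary digits of $J-1$, most significant first.

Given $X_{<l}$, choose $i$ so that $i-1$ has digits $(X_{<l},1,0,\dots,0)$. Then $i\le J$ if and only if $X_l=1$. So the receiver predicts $X_l$ from $(\omega,M,X_{<l})$ with error probability at most $\delta$. The chain rule for entropy and Fano's inequality give
$$d=\mathbb H(J\mid\omega)\le\mathbb H(M)+\sum_{l=1}^d\mathbb H(X_l\mid\omega,M,X_{<l})\le\log_2(k+1)+d\,h_2(\delta).$$
Hence $k+1\ge m^{1-h_2(\delta)}$. ∎

#### Proof of Theorem 4.2

**Lemma 4.3.** The output $R$ of Prune has at most $K$ gates on each path. For all $S\subseteq U$,
$$T^R(S)\le(1+\epsilon)T(S)+e^{-\epsilon K/|U|}\,s(U).$$

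*Proof.* Let $H$ be the tree after Step 1, and let $H_v,T_v$ denote the outputs at $v$. On subsets of $U$, every original gate satisfies $H_v\le(1+\epsilon)t_v$, whether or not it was kept. Also, $H_v$ is at most the sum of its children. By induction, $H_v\le(1+\epsilon)T_v$ on these subsets.

Define the *loss* of a kept gate as its input on $U$ minus $t_v$. By normality, the loss is at least $\epsilon t_v\ge\epsilon s_v(U)/|U|$. The losses at or below $v$ sum to $s_v(U)-H_v(U)$.

Let $E_j$ be the total loss of the gates of rank at least $j$. Then
$$E_j\le\sum_{\mathrm{rank}(v)=j}s_v(U)\le\frac{|U|}{\epsilon}\,(E_j-E_{j+1}).$$
Since $E_1\le s(U)$, it follows that $E_{K+1}\le e^{-\epsilon K/|U|}s(U)$.

Passing from $H$ to $T^R$ raises the output of each gate $v$ of rank $K+1$ by $s_v(S)-H_v(S)$. By (2), this quantity is monotone in $S$, so these increases sum to at most $E_{K+1}$. Truncations are 1-Lipschitz, so the root increases by at most the same amount. ∎

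Now write $F$ as a normal tree $T$, and set $\rho=n/\epsilon$. For each integer $q$, define
$$U_q=\{e:\rho^{q-1}<s(e)\le\rho^{q+1}\}.$$
For every nonempty $U_q$, run Prune with $K_q=\lceil2|U_q|\epsilon^{-1}\ln\rho\rceil$, obtaining $R_q$. The additive term in Lemma 4.3 is at most $\rho^{-2}n\rho^{q+1}=\epsilon\rho^q$.

Let $R=\bigcup_qR_q$ and $G=T^R\ge F$. Each element lies in at most two of the sets $U_q$, so the depth is at most $\sum_qK_q\le2n+4n\epsilon^{-1}\ln\rho$.

If $s(S)=0$, then $G(S)=F(S)=0$. Otherwise choose $q$ with $\rho^q<\max_{e\in S}s(e)\le\rho^{q+1}$. Then $F(S)>\rho^q$ and $s(S\setminus U_q)\le n\rho^{q-1}=\epsilon\rho^q$. Therefore
$$G(S)\le T^{R_q}(S\cap U_q)+\epsilon\rho^q\le(1+\epsilon)F(S)+2\epsilon\rho^q\le(1+3\epsilon)F(S).\qquad∎$$

## 5. Representing Deep Submodular Functions Exactly

### 5.1 The Hierarchy on a Fixed Ground Set

**Theorem 5.1 (Exact depth).** We have $D(n)\le2^n-n-1$. Moreover, $\mathrm{DSF}_{k-1}\subsetneq\mathrm{DSF}_k$ for all $1\le k\le2^{n-O(\log n)}$.

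### 5.2 The Cost of Removing One Layer

**Theorem 5.2 (Exponential width).** For every $k\ge2$ and $r\ge1$, there is a polymatroid $F$ on $2r+O(\log k)$ elements such that:

1. $F$ has a network of depth $k$ with $r+k-1$ units;
2. $F\in\mathrm{DSF}_{k-1}$;
3. every network of depth $k-1$ for $F$ has at least $2^r-1$ units.

**Proof sketch of both theorems.** We place a long sequence of small gadgets at different addresses in the Boolean cube. Every summand of the target must reproduce each gadget up to a scale factor. Diminishing returns forces these factors to at least double from one gadget to the next. Monotonicity then prevents a truncation from acting on any gadget except the last, so each layer removes at most one gadget.

For Theorem 5.2, we put beneath these forced layers a function that is cheap at depth two and expensive at depth one.

### 5.3 Conclusions

On a fixed ground set, additional layers eventually stop helping, but only after exponentially many of them. Even when a layer can be removed, doing so may require exponentially many units.

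### 5.4 Additional Proofs

#### Addresses

An *address sequence* on a set $X$ is a list $A_1,\dots,A_L$ of distinct nonempty subsets of equal size, such that each union $A_{j-1}\cup A_j$ contains no other member of the list. Every prefix of an address sequence is again one.

**Lemma 5.3.** For $N\ge2$, there is an address sequence of length $\binom N{\lfloor N/2\rfloor}\ge2^N/(N+1)$ on $N+4\lceil3\log_2N\rceil$ points.

*Proof.* We combine a Gray code, a checksum as in Graham and Sloane (1980), and a superimposed code (Kautz and Singleton, 1964).

The $\lfloor N/2\rfloor$-subsets of $[N]$ can be listed as $B_1,\dots,B_L$ so that consecutive sets differ by one exchange (Tang and Liu, 1973). Let $\chi(B)=\sum_{i\in B}i \bmod N$.

Put $q=\lceil3\log_2N\rceil$ and draw $N$ independent uniform words in $[4]^q$. View them as $q$-subsets $C_0,\dots,C_{N-1}$ of $[q]\times[4]$. For $z\notin\{x,y\}$, the event $C_z\subseteq C_x\cup C_y$ has probability at most $2^{-q}$. There are fewer than $N^3\le2^q$ such events, so we can fix words for which none occurs.

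Set $A_j=B_j\cup C_{\chi(B_j)}$, and suppose that $A_l\subseteq A_{j-1}\cup A_j$. Then $\chi(B_l)\in\{\chi(B_{j-1}),\chi(B_j)\}$. Each of $B_l,B_{j-1},B_j$ arises by deleting one element from $B_{j-1}\cup B_j$, and its checksum identifies that element. Hence $l\in\{j-1,j\}$. ∎

#### The construction

Let $V$ be the disjoint union of three sets:

- $X$, carrying an address sequence of length $L\ge0$;
- $\Pi=\{\pi_1,\pi_2,\pi_3\}$;
- $Y$, a union of $r\ge0$ disjoint pairs.

Let $\beta(S)=1-2^{-\nu(S)}$, where $\nu(S)$ is the number of pairs that $S$ meets. With $n=|V|$, define $w_0(S)=|S\cap Y|/2$ and, for $j\in[L]$,
$$w_j(S)=n^j\big(|S\setminus A_j|+n|S\cap A_j|\big),\qquad t_j=n^j\big(1+n|A_j|\big).$$
Each $w_j-w_{j-1}$ has non-negative coefficients. Set
$$F_0=\beta,\qquad F_j=\min\{F_{j-1}+w_j-w_{j-1},\ t_j\},\qquad F=F_L. \tag{9}$$

By induction,
$$w_L-F=\max\{w_0-\beta,\ w_1-t_1,\dots,w_L-t_L\}.$$
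Here $w_0-\beta=\Delta_\beta$, and $0\le\Delta_\beta(S)\le\frac12(|S\cap Y|-1)_+$. Also,
$$w_j(S)-t_j=n^j\big(|S\setminus A_j|-1-n|A_j\setminus S|\big),$$
which is negative unless $A_j\subseteq S$. The maximum vanishes on singletons, so it equals $\Delta_F$. In particular,
$$\Delta_F(S)=\Delta_\beta(S)\quad\text{if $S$ contains no address.} \tag{10}$$

Define $U_1=Y\cup\Pi$ and $U_j=(A_{j-1}\setminus A_j)\cup\Pi$ for $j\ge2$. Put $Q_0=Y$ and $Q_j=A_j\cup U_j$. The only addresses contained in $Q_j$ are $A_j$ and, for $j\ge2$, $A_{j-1}$. These have equal size, so
$$\Delta_F(A_j\cup I)=n^j(|I|-1)_+\qquad\text{for all } I\subseteq U_j. \tag{11}$$

#### Removing one gadget per layer

Call a set function $G$ *$J$-conforming* if, for all $0\le j\le J$ and $S,S'\subseteq Q_j$, the equality
$$F(S)+F(S')=F(S\cup S')+F(S\cap S')$$
implies the same equality for $G$. We use two observations.

First, if a sum of submodular functions is $J$-conforming, then so is each summand, because the slacks in the submodular inequality are non-negative.

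Second, let $G$ be $J$-conforming and let $S\subseteq Q_j$ for some $j\le J$. If $\Delta_F(S)=0$, then $F$ is modular on the subsets of $S$. The same then holds for $G$, so $\Delta_G(S)=0$.

**Lemma 5.4.** Let $G$ be a $J$-conforming polymatroid. There are $\kappa_1,\dots,\kappa_J\ge0$ with
$$\Delta_G(A_j\cup I)=\kappa_j(|I|-1)_+\qquad\text{for all } I\subseteq U_j .$$
Moreover, $\kappa_j\ge2\kappa_{j-1}$ for $2\le j\le J$.

*Proof.* Write $d(I)=\Delta_G(A_j\cup I)$. By (11) and the second observation, $d(I)=0$ for $|I|\le1$.

The right side of (11) is affine on the sets containing any fixed $e\in U_j$. Conformity therefore gives
$$d(I)=\sum_{e'\in I-e}d(\{e,e'\})\qquad\text{whenever } e\in I .$$
Apply this to a triple, with two choices of $e$. It shows that any two intersecting pairs have the same value of $d$. So all pairs have a common value $\kappa_j\ge0$, which proves the formula.

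For $j\ge2$, choose $p\in A_{j-1}\setminus A_j$ and put $S=A_{j-1}\cup\Pi\subseteq Q_j$. Then $\Delta_G(S)=2\kappa_{j-1}$. The set $S-p$ misses $Y$ and contains no address, so $\Delta_G(S-p)=0$ by (10). Supermodularity of the surplus gives
$$2\kappa_{j-1}=\Delta_G(S)-\Delta_G(S-p)\le\Delta_G(Q_j)-\Delta_G(Q_j-p)=\kappa_j .\qquad∎$$

**Lemma 5.5.** Let $J\ge1$, let $P$ be a polymatroid, and suppose that $G=\min\{P,t\}$ is $J$-conforming with $\Delta_G(Q_1)>0$. Then $P=G$ on all subsets of each of $Q_0,\dots,Q_{J-1}$. In particular, $P$ is $(J-1)$-conforming.

*Proof.* Since $P$ is monotone, it suffices to show $P(Q_j)\le t$ for $j<J$. Lemma 5.4 gives $0<\kappa_1<\dots<\kappa_J$. For each $\pi\in\Pi$, monotonicity gives
$$0\le G(\pi\mid Q_J-\pi)=G(\pi)-\kappa_J .$$

Let $1\le j<J$. Then $G(\pi\mid Q_j-\pi)=G(\pi)-\kappa_j>0$, so $G(Q_j-\pi)<t$. Thus $P=G$ on all subsets of $Q_j-\pi$. Submodularity of $P$ now gives
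$$P(Q_j)\le G(Q_j-\pi_1)+G(Q_j-\pi_2)-G(Q_j-\pi_1-\pi_2)=G(Q_j)\le t .$$
The equality uses Lemma 5.4 and $|U_j|\ge3$.

For $j=0$, equation (10) gives $F(Y+\pi_1)=F(Y)+F(\pi_1)$. Since $Y+\pi_1\subseteq Q_1$, the same holds for $G$. Hence $G(Y)\le t-G(\pi_1)<t$, so $P(Y)<t$. ∎

#### Proof of Theorem 5.1

*Upper bound.* Write the function as $T-\mu$ with $T$ normal. For each $S$ with $|S|\ge2$, choose an antichain attaining the maximum in (2). For smaller sets, the empty antichain attains it.

Let $R$ be the union of the chosen antichains. Formula (2) gives $T^R=T$. A path meets each antichain at most once, so $T^R$ has depth at most $2^n-n-1$.

*Lower bound.* Take $r=0$, so that $\beta=0$ and $F\in\mathrm{DSF}_L$. We prove the following by induction on $J\in[L]$: if $G\in\mathrm{DSF}_k$ is $J$-conforming and $\Delta_G(Q_1)>0$, then $k\ge J$.

Such a $G$ is not modular, so $k\ge1$. This settles $J=1$.

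For $J\ge2$, use (1) to write $G$ as a modular function plus terms $\min\{P,t\}$, with polymatroids $P\in\mathrm{DSF}_{k-1}$. Every term is $J$-conforming, and some term has positive surplus at $Q_1$. By Lemma 5.5, the function $P$ of that term is $(J-1)$-conforming and has $\Delta_P(Q_1)>0$. Hence $k-1\ge J-1$.

Taking $G=F$ and $J=L$ shows that $F\notin\mathrm{DSF}_{L-1}$. Finally, Lemma 5.3 with $N=n-O(\log n)$ supplies address sequences of every length up to $2^{n-O(\log n)}$ on $n-3$ points. ∎

#### Proof of Theorem 5.2

Take $L=k-2$. By Lemma 5.3, $|X|=O(\log k)$ suffices.

The function $\beta$ has a network of depth two with $r+1$ units: one truncation for each pair, followed by $x\mapsto1-2^{-x}$. With (9), this proves item 1.

For $W\subseteq Y$, write $\mathrm{OR}_W(S)=\min\{|S\cap W|,1\}$. Then
$$\beta=2^{-r}\sum_W\mathrm{OR}_W, \tag{12}$$
where $W$ ranges over the $2^r-1$ nonempty unions of pairs. So $\beta$ also has depth one, which proves item 2.

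For item 3, fix a network of depth $L+1$ for $F$. For each unit $v$ of level one, let $W_v$ be the set of elements of $Y$ with positive input weight. Let $\mathcal L$ be the space of functions on $2^Y$ spanned by the modular functions and the functions $\mathrm{OR}_{W_v}$.

**Claim 5.6.** Let $0\le J\le L$. Suppose that $P$ is a modular function plus a non-negative combination of units of this network with level at most $J+1$. If $P$ is $J$-conforming, then its restriction to $2^Y$ lies in $\mathcal L$.

*Proof.* We use induction on $J$. Every unit with a positive coefficient in $P$ is $J$-conforming, so it suffices to treat one such unit $v$.

Let $J=0$, and write the unit as $\phi(w(S))$. If $|W_v|\le2$, any function of these variables that vanishes on $\emptyset$ is modular plus a multiple of $\mathrm{OR}_{W_v}$.

Suppose instead that $|W_v|\ge3$. Among the elements of the pairs meeting $W_v$, choose $e$ of smallest weight, and let $e'$ be its partner. Then $w(e')>0$ and $w(Y-e')>w(e)$.

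By (10), $F(e'\mid\{e\})=F(e'\mid Y-e')$, because both gains vanish for $\beta$. Conformity shows that $\phi$ has equal increments on the intervals
$$[w(e),\ w(e)+w(e')]\qquad\text{and}\qquad[w(Y)-w(e'),\ w(Y)].$$
These are distinct intervals of the same positive length. Since $\phi$ is concave, it must be affine on $[w(e),w(Y)]$. Every nonzero value $w(S)$ with $S\subseteq Y$ lies in this interval. So on $2^Y$, the unit is again modular plus a multiple of $\mathrm{OR}_{W_v}$.

Now let $J\ge1$. By (1), the unit is a positive combination of terms $G=\min\{P_v,t\}$, each of which is $J$-conforming.

- If $\Delta_G(Q_1)=0$, then $G$ is modular on $2^Y$, since $Y\subseteq Q_1$.
- Otherwise, Lemma 5.5 shows that $P_v$ is $(J-1)$-conforming and equals $G$ on $2^Y$. Since $P_v$ uses only units of level at most $J$, the induction hypothesis applies. ∎

Apply the claim with $P=F$ and $J=L$. By (10), $F-\beta$ is modular on $2^Y$, so $\beta\in\mathcal L$.

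The functions $\mathrm{OR}_W$ with $W\ne\emptyset$ are linearly independent, since $1-\mathrm{OR}_W=\prod_{e\in W}(1-x_e)$. The modular functions are spanned by those with $|W|=1$. Every set $W$ in (12) has at least two elements, so it must occur among the sets $W_v$. Hence there are at least $2^r-1$ units of level one. ∎

## 6. Discussions and Future Work

### 6.1 Tighter Dependence on the Accuracy

The exponent in Theorem 4.1 tends to the optimal value as $\epsilon\to0$. We have not determined the exponent at a given fixed $\epsilon$, nor optimized the constant $10^{-6}$. For exact representation, the bounds on $D(n)$ differ by a polynomial factor.

### 6.2 Multivariate Activations

Bilmes and Bai (2017) also consider multivariate concave functions with antitone superdifferentials. Our normal form uses the scalar decomposition (1). It remains open whether a nearly linear depth lower bound holds when each activation may take a constant number of arguments.
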